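# When Equity meets Collusion: Flow-Responsive Congestion Pricing and Revenue Refunding with Known User Groups and Hidden Ownership

Claude

*Autonomous unpublished manuscript*

## Abstract

Refunding toll revenue can make congestion pricing efficient and favorable to every user without increasing inequality. Existing guarantees assume that users act alone or that a single user group deviates. However, much traffic is routed by fleets whose membership the planner cannot see. We study congestion pricing and revenue refunding (CPRR) under arbitrary hidden ownership, in networks with fixed demand, convex travel times, risk-neutral users and known user groups.

We first construct anonymous tolls that respond to edge flows, together with lump-sum refunds, possibly negative, that balance the budget at every flow. No coalition gains by leaving the system optimum, even with side payments. Every equilibrium of the one-shot or repeated game is optimal, and each fleet pays in expectation its members' shares of any prescribed division of the cost.

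We then characterize the continuous toll schedules for which some refund rule makes all repeated-game equilibria optimal, correlated ones included. Marginal-cost tolls qualify when users share a value of time, and equal refunds suffice if they also share an origin and destination. Constant tolls can fail under every refund rule.

Finally, suppose that the planner knows only free-flow times and slope bounds, and observes realized travel times exactly. If fleets share a discount factor, the cumulative discounted loss in equilibrium can be bounded independently of the horizon and of that factor.

## 1 Introduction

Congestion tolls make drivers pay for the delay they cause [2], and refunds can make such tolls acceptable [3]. Jalota et al. [1] showed that a planner who knows the user groups can minimize total system cost and wealth inequality at once, among schemes that leave nobody worse off than without tolls.

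That conclusion depends on how users behave. A ride-hailing company, freight carrier or routing platform controls many vehicles and anticipates its own effect on congestion and payments. Consider one unit of demand, with unit value of time, on two links with travel times $x$ and $1$. Marginal-cost tolls lead independent drivers to the optimal flow $x=1/2$. A single owner facing the same toll schedule minimizes $2x^2+(1-x)$ and chooses $x=1/4$.

The usual remedy is to tailor tolls to the operators [5–8]. This requires knowing who controls which vehicles, although operators can split their registrations or coordinate privately. Operators also meet every day, and repetition can sustain outcomes that are not equilibria of a single day [19].

Jalota et al. show that their optimum withstands deviations by one entire user group, and they leave arbitrary coalitions open. We answer that question and a stronger one: can a single scheme, blind to ownership, make the efficient and equitable outcome the *only* equilibrium outcome, however users are organized?

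**Contributions.** We use the traffic model of [1]: an arbitrary network, fixed demand, convex travel times, and risk-neutral users whose values of time, incomes and origin-destination (O-D) pairs are known. Tolls are anonymous and nonnegative. Refunds do not depend on the recipient's path, may be negative, and return exactly the revenue collected. Unlike [1], we let tolls respond to realized flows.

1. *We construct a CPRR scheme that works under every ownership structure* (Theorem 1). No coalition can profit from leaving the optimum. Every equilibrium is optimal on every day, for any horizon and any discount factors, which may differ across fleets. Each fleet's expected cost is the sum of its members' prescribed costs, which can be the inequality-minimizing ones of [1].

2. *We characterize the continuous toll schedules that refunds can make collusion-proof* (Theorem 2). One inequality is necessary and sufficient, provided that fleets can correlate their actions and not every flow is optimal. Marginal-cost tolls satisfy it when users share a value of time. If they also share an O-D pair, splitting the revenue equally is enough (Corollary 1).

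3. *We answer the coalition question for constant tolls* (Propositions 1 and 2). Refunds can protect the optimum against all coalitions if travel times are affine or values of time are equal. With two values of time and one quadratic edge, there may be no optimal equilibrium under any constant tolls and any refund rule.

4. *We dispense with prior knowledge of the travel-time functions* (Theorem 3). The planner needs only free-flow times, slope bounds and exact daily observations. When fleets share a discount factor, every $\varepsilon$-equilibrium has cumulative discounted excess cost at most $R+\varepsilon$. The constant $R$ is independent of the horizon, the discount factor and the ownership structure, even though fleets can manipulate what the planner learns.

The main idea is to index each refund to the current cost of the recipient's recommended routes. A user who follows the recommendation is then insured against everyone else. We choose tolls so that the revenue pays for this insurance at every flow. Any loss therefore falls on those who deviate, and the planner never has to identify them.

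**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 give the scheme and the characterization. Section 6 treats unknown travel-time functions. Sections 7 and 8 discuss limitations and open questions. Three proofs are deferred to Appendix A.

## 2 Related Work

For independent users with different values of time, Yang and Huang [4] derive optimal tolls, and Guo and Yang [3] construct refunds that make every user better off. Jalota et al. [1] add wealth inequality and single-group coalitions, and theirs is the closest work to ours. With their cost division, our scheme has the same tolls and refunds as theirs at the optimal flow. What is new is its response to other flows.

Fleets are usually modeled by atomic splittable routing games. In these games collusion can increase total cost [9, 10], and equilibria need not be unique [11]. Swamy [7] and Yang and Zhang [8] find tolls that make the optimum an equilibrium for a given set of players. Brueckner [5] shows that efficient airport tolls depend on market shares. Brueckner and Verhoef [6] design charges for identified large agents who anticipate their effect on the toll. Blocq and Orda [12] show that the proportional split of the optimum lies in a worst-case core on parallel links, and our fleets use the same split. We know of no earlier budget-balanced scheme that makes all equilibria optimal for all ownership structures on general networks.

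Several ideas come from mechanism design. The principle that individual guarantees summing to the optimum force efficiency and deter collusion is due to Csóka [13] and Csóka et al. [14]. Summing such guarantees is also a smoothness argument in the sense of Roughgarden [15]. Che and Kim [16] deter collusion by making the colluders bear changes in total surplus. Falkinger [17] rewards deviations from an average contribution, which resembles our equal refund, and Montero [18] uses firm-specific rebates to neutralize market power. Our contribution is to deliver such guarantees through anonymous edge tolls and path-independent refunds, and to determine which tolls allow them.

Bhaskar et al. [20] enforce target flows with unknown travel-time functions by querying equilibria. Their users do not anticipate later queries, whereas ours may. We combine indexed refunds with optimistic lower envelopes, as in [21], and bound the errors by a counting argument in the spirit of [22].

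## 3 Preliminaries

This section recalls the traffic model of [1] and adds flow-responsive tolls, fleets and repeated play.

### 3.1 Traffic Flows

The network is a directed graph with edge set $E$. Edge $e$ has a nonnegative, nondecreasing, convex and differentiable travel-time function $t_e$. In particular, $t_e'$ is continuous.

Users belong to finitely many groups. Group $g$ has value of time $v_g>0$, income $q_g^0$, demand $d_g>0$, and a nonempty set $\mathcal P_g$ of simple paths joining its O-D pair. Let $D=\sum_g d_g$.

The set $\Omega$ of feasible flows consists of all $f=(f_{P,g})\ge0$ with $\sum_{P\in\mathcal P_g}f_{P,g}=d_g$. Define

$$x_e^g(f)=\sum_{P\ni e}f_{P,g},\qquad x_e(f)=\sum_g x_e^g(f),\qquad w_e(f)=\sum_g v_gx_e^g(f).$$

We write $x=(x_e)$ for the edge flows of the realized flow $f$. A recommended flow $z\in\Omega$ is called a *plan*, and we write $z_e=x_e(z)$ and $z_e^g=x_e^g(z)$.

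### 3.2 Flow-Responsive CPRR Schemes

A CPRR scheme consists of a *toll schedule* $\tau_e(x)\ge0$ and a *refund rule* $r_g(f)\in\mathbb R$, both bounded and measurable on the feasible flows. We require budget balance at every flow:

$$\sum_g d_gr_g(f)=\Pi(f):=\sum_e\tau_e(x)x_e\qquad\text{for all }f\in\Omega.$$

For a user of group $g$ on path $P$, the *price* and the *net cost* are

$$p_P^g(f)=\sum_{e\in P}\big(v_gt_e(x_e)+\tau_e(x)\big),\qquad \mu_P^g(f)=p_P^g(f)-r_g(f).$$

No payment depends on who owns a vehicle.

### 3.3 Efficiency and Equity Targets

The total system cost is $C(f)=\sum_e w_e(f)t_e(x_e)$, and $C^*$ is its minimum over $\Omega$. By budget balance, the net costs of all users always sum to $C(f)$. Let $\mu_g^0$ be the cost of a group-$g$ user at the untolled equilibrium of independent users, and let $C_0=\sum_g d_g\mu_g^0$.

A *target* is a vector $\kappa$ with $\sum_g d_g\kappa_g=C^*$. It is *user-favorable* if $\kappa_g\le\mu_g^0$ for all $g$. It produces ex-post incomes $q_g^0-\beta\kappa_g$, where $\beta>0$ is the scaling constant of [1].

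Our results hold for every target. The one of most interest is the vector $\kappa^*$ of net costs under the optimal scheme of [1, Theorem 1], which minimizes inequality among user-favorable schemes. For the Gini coefficient,

$$\kappa_g^*=\mu_g^0-c_g(C_0-C^*).$$

Here $c_g(Z)$ is the transfer per user when a surplus $Z$ is spent on raising the lowest incomes first [1, Proposition 3]. Each $c_g$ is nondecreasing.

### 3.4 Ownership and Equilibria

**Definition 1 (Ownership Structure).** An ownership structure consists of fleets $i=1,\dots,n$, where $n\ge0$ and fleet $i$ controls a mass $m_{ig}\ge0$ of group $g$. The remaining mass $m_{0g}=d_g-\sum_{i\ge1}m_{ig}\ge0$ consists of independent users. Fleet $i$ chooses a path flow $y^i$ for its members and pays $J_i=\sum_{g,P}y^i_{P,g}\mu_P^g(f)$.

A fleet may contain any part of any group. Since it minimizes its members' total cost, side payments are implicit. A *coalition* is any vector of masses $0\le m_g\le d_g$ that acts in this way.

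The game lasts $K\le\infty$ days. Before each day, participants may receive private random signals, correlated in any way. They then choose flows simultaneously, as functions of their signals and of everyone's past flows. Fleet $i$ has a discount factor $\gamma_i\in(0,1]$, with $\gamma_i<1$ if $K=\infty$. Let $f^k$ be the total flow on day $k$, and let $y^{0,k}$ be the flow of the independent users.

**Definition 2 (Equilibrium).** A strategy profile is an equilibrium if the following conditions hold.

- **(E1)** No fleet can lower $\mathbb E\sum_{k\le K}\gamma_i^{k-1}J_i^k$ by changing its strategy.
- **(E2)** For each day $k$, group $g$, and distribution $\pi$ on $\mathcal P_g$ determined by past flows,
$$\mathbb E\sum_P y^{0,k}_{P,g}\,\mu_P^g(f^k)\le m_{0g}\,\mathbb E\sum_P\pi_P\,\mu_P^g(f^k).$$

Condition (E2) applies day by day because a single independent user affects neither current nor future flows. With one day, no fleets and no randomness, Definition 2 is the usual user equilibrium. It also covers pure, mixed and correlated equilibria among fleets, and all Nash equilibria of the repeated game.

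A user of group $g$ *follows* a plan $z$ by taking path $P$ with probability $z_{P,g}/d_g$. A fleet follows $z$ by splitting its members in these proportions.

## 4 Collusion-Proof Optimal CPRR Schemes

In this section, we construct one scheme that serves all ownership structures. We first state what it must achieve.

**Definition 3 (Collusion-Proof Scheme).** A CPRR scheme is collusion-proof for the target $\kappa$ if there is an optimal flow $z$ with the following properties.

- **(P1) Guarantee.** A user who follows $z$ pays at most her target, whatever others do:
$$\sum_P\frac{z_{P,g}}{d_g}\mu_P^g(f)\le\kappa_g\qquad\text{for all }g\text{ and all }f\in\Omega.$$
- **(P2) Stability.** Following $z$ is an equilibrium under every ownership structure. If a coalition reroutes while all others follow $z$, producing the flow $f$, its total cost rises by at least $C(f)-C^*$.
- **(P3) Uniqueness of the outcome.** For every ownership structure, horizon and choice of discount factors, every equilibrium has $C(f^k)=C^*$ almost surely on each day. On each day, fleet $i$ pays $\sum_g m_{ig}\kappa_g$ in expectation, and the independent users of group $g$ pay $m_{0g}\kappa_g$ in expectation.

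Fix a plan $z$. Its *secant tolls* are

$$\tau_e(x_e)=w_e(z)\,\frac{t_e(x_e)-t_e(z_e)}{x_e-z_e}\quad(x_e\ne z_e),\qquad \tau_e(z_e)=w_e(z)\,t_e'(z_e).\tag{1}$$

For any toll schedule, let $\bar p_g(f)=\sum_P(z_{P,g}/d_g)\,p_P^g(f)$ be the current price of following the plan. The price of the whole plan, less the revenue, is

$$\Phi(z,f):=\sum_{g,P}z_{P,g}\,p_P^g(f)-\Pi(f)=\sum_e\Big[w_e(z)t_e(x_e)+\tau_e(x)(z_e-x_e)\Big].\tag{2}$$

The function $\Phi$ is affine in its first argument, and $\Phi(f,f)=C(f)$. The *indexed refunds* for the target $\kappa$ are

$$r_g(f)=\bar p_g(f)-\kappa_g+\frac{C^*-\Phi(z,f)}{D}.\tag{3}$$

They depend on $f$ only through the total edge flows.

**Theorem 1 (Collusion-Proof Optimal CPRR Scheme).** *In the model of Section 3, let $z$ be any optimal flow and $\kappa$ any target. The secant tolls (1) and the indexed refunds (3) form a CPRR scheme that is collusion-proof for $\kappa$. In particular, this holds for the user-favorable, inequality-minimizing target $\kappa^*$.*

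The proof uses two lemmas, which we state for general tolls. We say that a toll schedule *covers* the plan $z$ if

$$\Phi(z,f)\le C^*\qquad\text{for all }f\in\Omega.\tag{4}$$

That is, the revenue always suffices to bring the price of the plan down to $C^*$.

**Lemma 1 (Covering Tolls Yield Guarantees).** *The refunds (3) balance the budget at every flow. If the toll schedule covers $z$, then (P1) holds.*

*Proof.* By (2), $\sum_g d_g\bar p_g(f)=\Phi(z,f)+\Pi(f)$. Multiplying (3) by $d_g$ and summing therefore gives $\sum_g d_gr_g(f)=\Pi(f)$. A follower pays

$$\bar p_g(f)-r_g(f)=\kappa_g+\frac{\Phi(z,f)-C^*}{D},\tag{5}$$

which is at most $\kappa_g$ under (4). ∎

The second lemma adapts the guarantee principle of [13, 14] to fleets with different discount factors.

**Lemma 2 (Guarantees Determine the Outcome).** *Suppose that a CPRR scheme with a continuous toll schedule satisfies (P1) for a plan $z$ and a target $\kappa$. Then $z$ is optimal, and (P2) and (P3) hold.*

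*Proof.* Multiplying (P1) by $d_g$ and summing gives (4). Taking $f=z$ shows that $C(z)=C^*$, and hence that (P1) is an equality at $f=z$ for every group.

*Stability.* Suppose that a coalition $m$ reroutes while the others follow $z$. The others pay at most $\sum_g(d_g-m_g)\kappa_g$, and all net costs sum to $C(f)$. The coalition therefore pays at least

$$\sum_g m_g\kappa_g+C(f)-C^*,$$

whereas it paid $\sum_g m_g\kappa_g$ before. Applied on each day, this also proves (E1) for the profile in which everyone always follows $z$.

For (E2), take $f'\in\Omega$ and put $f_s=z+s(f'-z)$ for $s\in(0,1]$. By (4),

$$s\sum_{g,P}(f'_{P,g}-z_{P,g})\,p_P^g(f_s)=C(f_s)-\Phi(z,f_s)\ge0.$$

Divide by $s$ and let $s\downarrow0$. By continuity, $z$ minimizes $\sum_{g,P}f'_{P,g}\,p_P^g(z)$ over $f'\in\Omega$. Thus it uses only cheapest paths, which gives (E2).

*Uniqueness.* Fix an equilibrium. Let $a_i^k=\mathbb EJ_i^k-\sum_g m_{ig}\kappa_g$ be the expected excess cost of fleet $i$ on day $k$. Define $a_{0g}^k$ in the same way for the independent users of group $g$. Budget balance gives

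$$\mathbb E\,C(f^k)-C^*=\sum_{i\ge1}a_i^k+\sum_g a_{0g}^k.\tag{6}$$

By (E2) and (P1), $a_{0g}^k\le0$.

Fleet $i$ can keep its strategy through day $k-1$ and follow $z$ afterwards. Its earlier costs do not change. By (P1), its later costs are at most its target, however the others react. Hence (E1) implies

$$U_i^k:=\sum_{j=k}^K\gamma_i^{\,j-k}a_i^j\le0\qquad\text{for every }k.$$

Choose $\gamma>0$ larger than every $\gamma_i$, with $\gamma<1$ if $K=\infty$. We have $a_i^k=U_i^k-\gamma_iU_i^{k+1}$, where $U_i^{K+1}=0$ for finite $K$. Therefore

$$\sum_{k=1}^K\gamma^{k-1}a_i^k=U_i^1+(\gamma-\gamma_i)\sum_{k=2}^K\gamma^{k-2}U_i^k.\tag{7}$$

All series converge absolutely because daily costs are bounded.

Multiply (6) by $\gamma^{k-1}$, sum over $k$, and substitute (7). Every term on the left is nonnegative and every term on the right is nonpositive, so all of them vanish. Since $C\ge C^*$, we get $C(f^k)=C^*$ almost surely. We also get $a_{0g}^k=0$ and $U_i^k=0$ for all $k$, and hence $a_i^k=0$. ∎

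*Proof of Theorem 1.* The tolls (1) are continuous and nonnegative. They satisfy

$$\tau_e(x_e)(x_e-z_e)=w_e(z)\big(t_e(x_e)-t_e(z_e)\big).$$

The term of edge $e$ in (2) thus equals $w_e(z)t_e(z_e)$, so $\Phi(z,f)=C(z)=C^*$ for every $f$. Lemmas 1 and 2 complete the proof. ∎

**Significance of Theorem 1.** Hidden ownership costs nothing in efficiency or equity. The scheme attains the optimum of [1] with the same knowledge of the network and the groups, together with daily edge counts. A fleet may divide its cost internally as it likes, but any member can secure $\kappa_g^*\le\mu_g^0$ by leaving and following the plan. The promise that no user loses therefore does not depend on others being rational or reaching an equilibrium.

## 5 Tolls That Admit Collusion-Proof Refunds

A planner may prefer a more familiar toll than (1). We now determine which tolls can be used, and then examine marginal-cost and constant tolls.

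### 5.1 A Characterization

**Theorem 2 (Characterization of Toll Schedules).** *Suppose that $C$ is not constant on $\Omega$, and let $\tau$ be a continuous toll schedule used on every day. The following are equivalent.*

1. *Some refund rule makes every equilibrium in the sense of Definition 2 optimal on every day, for all ownership structures, horizons and discount factors.*
2. *The schedule $\tau$ covers some plan.*
3. *For every target, some refund rule makes the scheme collusion-proof.*

*Proof.* Lemmas 1 and 2 show that statement 2 implies statement 3, which clearly implies statement 1. Suppose that statement 2 fails. We construct a suboptimal equilibrium for an arbitrary refund rule, using trigger strategies as in the folk theorem [19].

Since $\Phi$ is continuous and $\Omega$ is compact, there is $\eta>0$ with

$$\min_{u\in\Omega}\max_{f\in\Omega}\Phi(u,f)>C^*+2\eta.$$

The open sets $\{u:\Phi(u,f)>C^*+2\eta\}$, indexed by $f$, cover $\Omega$. Choose a finite subcover, indexed by $f_1,\dots,f_N$. As $\Phi$ is affine in $u$, the minimax theorem gives a random flow $F\in\{f_1,\dots,f_N\}$ such that

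$$\mathbb E\,\Phi(u,F)\ge C^*+2\eta\qquad\text{for all }u\in\Omega.\tag{8}$$

Since $C$ is continuous and nonconstant on the convex set $\Omega$, there is also a flow $\bar f$ with $C^*<C(\bar f)<C^*+\eta$.

Let each of $n$ fleets own a fraction $1/n$ of every group. Write the flow of fleet $i$ as $u^i/n$, with $u^i\in\Omega$. Budget balance forces its refund to be $\Pi(f)/n$. Whatever the refund rule, we thus have

$$J_i=\Phi(u^i,f)/n.\tag{9}$$

By uniform continuity, we can choose $n$ so large that

$$\big|\Phi\big(u,\,f+(u-f)/n\big)-\Phi(u,f)\big|\le\eta\qquad\text{for all }u,f\in\Omega.\tag{10}$$

Take $K=\infty$ and a common discount factor $\gamma$. Every fleet plays $\bar f/n$ until someone deviates. Let $i$ be the first deviator, with ties broken by index. From then on, all other fleets play $F/n$, where $F$ is drawn afresh each day by a signal hidden from $i$.

On such a day, the choice $u$ of fleet $i$ is independent of $F$, and the total flow is $F+(u-F)/n$. By (8)–(10), its expected cost is at least $(C^*+\eta)/n$.

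A first deviation therefore saves at most $2\max|\Phi|/n$ on one day. It loses at least $(C^*+\eta-C(\bar f))/n>0$ in expectation on each later day. For $\gamma$ close to one, no deviation is profitable. This equilibrium costs $C(\bar f)>C^*$ every day, so statement 1 fails. ∎

Thus, whenever any refund rule eliminates all inefficient equilibria, indexed refunds do so too. They also leave the planner free to divide the cost in any way.

### 5.2 Marginal-Cost Tolls

**Corollary 1 (Marginal-Cost Tolls under Market Power).** *Suppose that all users have value of time $v$, and let $\tau_e(x_e)=v\,x_et_e'(x_e)$.*

1. *With indexed refunds for an optimal plan, these tolls are collusion-proof for every target.*
2. *If all users also share an O-D pair, the equal refund $r_g(f)=\Pi(f)/D$ makes them collusion-proof for the user-favorable target $\kappa_g=C^*/D$.*

*Proof.* The function $h_e(x)=v\,x\,t_e(x)$ is convex. For an optimal plan $z$, equation (2) becomes

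$$\Phi(z,f)=\sum_e\big[h_e(x_e)+h_e'(x_e)(z_e-x_e)\big]\le\sum_e h_e(z_e)=C^*.$$

Lemmas 1 and 2 give the first claim.

With one O-D pair, we can choose an optimal $z$ that gives all groups the same path distribution, since $C$ depends only on edge flows. Then $\bar p_g=(\Phi+\Pi)/D$ for every $g$, and (3) with $\kappa_g=C^*/D$ reduces to $\Pi/D$. Finally, $\mu_g^0=C_0/D\ge C^*/D$. ∎

To run the second scheme, the planner need not compute the optimum or predict demand. It charges the textbook toll and divides the proceeds per head. The example in Section 1 shows that the same tolls fail without the refund. Under market power, returning the revenue therefore serves efficiency as well as equity.

### 5.3 Constant Tolls

The schemes of [1] use constant tolls. The next two propositions answer the coalition question for that instrument.

**Proposition 1 (What Constant Tolls Can Achieve).** *Fix an optimal flow $z$ and a target $\kappa$.*

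1. *If all travel times are affine, some scheme with constant tolls is collusion-proof for $\kappa$.*
2. *If all values of time are equal, some scheme with constant tolls makes following $z$ an equilibrium with costs $\kappa$, from which no coalition can profitably deviate.*

**Proposition 2 (What Constant Tolls Cannot Achieve).**

1. *There is an instance with one group and two parallel edges in which every scheme with constant tolls has a suboptimal repeated-game equilibrium under some ownership structure.*
2. *There is an instance with two groups, one fleet and one non-affine edge in which no scheme with constant tolls has an optimal equilibrium in the one-day game.*

The proofs are in Appendices A.1 and A.2. The second impossibility holds even if the planner knows the fleet's size and composition. Hence the response of the tolls to flow in Theorem 1 cannot be dropped.

## 6 CPRR Schemes with Unknown Travel-Time Functions

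We now let the planner learn the travel-time functions from traffic. The difficulty is that fleets choose the flows at which measurements are taken, so they can influence later tolls and refunds.

The planner knows the graph, the groups, the values $t_e(0)$, and bounds $L_e>0$ with $t_e'\le L_e$ on $[0,D]$. After day $k$, it observes $x_e^k$ and $t_e(x_e^k)$ exactly.

Since $C^*$ is unknown, the planner fixes a *sharing rule*: nondecreasing functions $\kappa_g(M)$ on $[0,C_0]$ with $\sum_g d_g\kappa_g(M)=M$. For example, the untolled costs observed before the reform define the rule $\kappa_g(M)=\mu_g^0-c_g(C_0-M)$. At $M=C^*$, this is the Gini-optimal target.

**Algorithm 1 (Optimistic CPRR).** On day $k$, the planner performs the following steps, breaking ties by a fixed measurable rule.

1. *Model.* Let $\ell_e^k$ be the pointwise infimum of all convex, nondecreasing, $L_e$-Lipschitz functions on $[0,D]$ that agree with $t_e$ at $0,x_e^1,\dots,x_e^{k-1}$.
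2. *Plan.* Announce a minimizer $z^k$ of $\sum_e w_e(f)\ell_e^k(x_e(f))$ over $\Omega$. Let $M^k$ be the minimum.
3. *Tolls.* Announce the secant tolls (1) for $z^k$, with $\ell_e^k$ in place of $t_e$. At $x_e=z_e^k$, charge $w_e(z^k)\sigma_e^k$, with $\sigma^k$ given by Lemma 3 below.
4. *Refunds.* Pay (3), computed from the realized travel times, with $z^k$, $\kappa_g(M^k)$ and $M^k$ in place of $z$, $\kappa_g$ and $C^*$.

Each $\ell_e^k$ is nondecreasing and $L_e$-Lipschitz, and $t_e(0)\le\ell_e^k\le t_e$. Hence the tolls are nonnegative and $0\le M^k\le C^*$. The budget balances every day by the computation in Lemma 1.

In this section, all fleets share a discount factor $\gamma\le1$, which the planner need not know. The *gain* of a fleet is the supremum of the amounts by which it can lower its expected discounted cost. The gain of the independent users is the sum, over days and groups, of $\gamma^{k-1}$ times the largest violation of (E2). A profile is an *$\varepsilon$-equilibrium* if all these gains total at most $\varepsilon$. Note that $\varepsilon$ refers to the whole horizon.

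**Theorem 3 (Bounded Total Loss).** *Under the assumptions of this section, let*

$$R=8D\Big(\sum_g v_gd_g\Big)\sum_e L_e.$$

*For every ownership structure with $n$ fleets, every horizon $K$ and every common discount factor $\gamma$, Algorithm 1 has the following properties.*

1. *A group-$g$ user who follows the plans for the first $T$ days pays at most $T\kappa_g(C^*)+R/D$ in expectation, whatever others do.*
2. *Every $\varepsilon$-equilibrium satisfies*
$$\mathbb E\sum_{k=1}^K\gamma^{k-1}\big(C(f^k)-C^*\big)\le R+\varepsilon.$$
3. *Following the plans is an $(n+1)R$-equilibrium, and no coalition can gain more than $R$ in total by deviating from it.*

For $\gamma=1$, the average daily loss is thus at most $(R+\varepsilon)/K$. We do not claim that exact equilibria exist under Algorithm 1. The third property provides approximate ones whose total error does not grow with $K$.

The proof uses two lemmas. The first supplies tolls at kinks of the model and is proved in Appendix A.3.

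**Lemma 3 (Supporting Tolls).** *Let each $\ell_e$ be nondecreasing and $L_e$-Lipschitz, and let $z$ minimize $\sum_e w_e(f)\ell_e(x_e(f))$ over $\Omega$. There are $\sigma_e\in[0,L_e]$ such that $z$ routes each group $g$ only on paths that are cheapest for the edge prices $v_g\ell_e(z_e)+w_e(z)\sigma_e$.*

The second lemma bounds the model's errors along any sequence of flows.

**Lemma 4 (Total Prediction Error).** *For every edge $e$ and every sequence $x_e^1,x_e^2,\dots$ in $[0,D]$,*

$$\sum_k\big(t_e(x_e^k)-\ell_e^k(x_e^k)\big)\le8L_eD.$$

*Proof.* We drop the index $e$. It suffices to treat finite sequences. Every error lies in $[0,LD]$, and the error at a previously observed point is zero.

The function $x/D+t'(x)/L$ is continuous and increasing, with values in $[0,2]$. For an integer $N\ge1$, divide $[0,D]$ into $N$ intervals on each of which it rises by at most $2/N$. By the arithmetic-geometric mean inequality, each such interval $[a,b]$ satisfies

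$$(b-a)\big(t'(b)-t'(a)\big)\le LD/N^2.$$

Suppose that $x^k\in[a,b]$ and that two earlier observations satisfy $a\le u<u'<x^k$. At $x^k$, every convex function consistent with the data lies above the line through these two observations. That line has slope at least $t'(a)$. Therefore

$$\ell^k(x^k)\ge t(u')+t'(a)(x^k-u'),\qquad t(x^k)\le t(u')+t'(b)(x^k-u'),$$

and the error is at most $LD/N^2$. The same bound holds, by the symmetric argument, if two distinct earlier observations in $[a,b]$ lie to the right of $x^k$.

Among three distinct earlier points, two lie on the same side of any new point. Each interval thus contains at most three errors larger than $LD/N^2$, and there are at most $3N$ such errors in all.

Sort the errors in decreasing order. The first three are at most $LD$. For each $N\ge1$, those in positions $3N+1$ to $3N+3$ are at most $LD/N^2$. The total is at most $3LD(1+\pi^2/6)<8LD$. ∎

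*Proof of Theorem 3.* Substituting the tolls of day $k$ into (2) gives

$$\Phi(z^k,f^k)=M^k+\delta^k,\qquad \delta^k:=\sum_e w_e(z^k)\big(t_e(x_e^k)-\ell_e^k(x_e^k)\big)\ge0.$$

Since $w_e(z^k)\le\sum_g v_gd_g$, Lemma 4 gives $\sum_k\delta^k\le R$ along *every* sequence of flows. As in (5), a follower's cost on day $k$ is

$$\kappa_g(M^k)+\delta^k/D\le\kappa_g(C^*)+\delta^k/D.\tag{11}$$

Summing over days proves the first property.

Let $A=\sum_{k\le K}\gamma^{k-1}$. For a coalition $m$, write $\kappa(m)=\sum_g m_g\kappa_g(C^*)$ and $\theta(m)=\sum_g m_g/D$. By (11), a fleet with masses $m$ that follows the plans has discounted cost at most $A\kappa(m)+\theta(m)R$. This holds however the other participants and the planner react.

In any profile, the fleet's expected discounted cost exceeds this bound by at most its gain. The same is true of the independent users, by taking $\pi$ in (E2) to be the plan of day $k$. Summing over all participants and using budget balance gives

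$$\mathbb E\sum_k\gamma^{k-1}C(f^k)\le AC^*+R+\varepsilon,$$

which is the second property.

Now suppose that all users outside a coalition $m$ follow the plans. They pay at most $A(C^*-\kappa(m))+(1-\theta(m))R$, while all users together pay at least $AC^*$. The coalition therefore pays at least $A\kappa(m)-(1-\theta(m))R$. By following the plans, it pays at most $A\kappa(m)+\theta(m)R$. Its gain is thus at most $R$, and this applies to each of the $n$ fleets.

Finally, if everyone follows the plans, then $f^k=z^k$. True path prices are at least model prices, and by Lemma 3 the plan uses paths that are cheapest in the model. On day $k$, an independent user of group $g$ can therefore gain at most

$$\frac{v_g}{d_g}\sum_e x_e^g(z^k)\big(t_e(z_e^k)-\ell_e^k(z_e^k)\big).$$

Since $m_{0g}\le d_g$, these gains total at most $\delta^k$ on day $k$, and at most $R$ over the horizon. This proves the third property. ∎

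## 7 Discussion

Refunds are usually viewed as compensation, decided after the tolls have secured efficiency. Our results give them a role in securing efficiency itself. A refund that protects users who follow the plan also makes coalitions bear the cost of their deviations. One instrument thus replaces both the monitoring of ownership and the tailoring of tolls to operators.

Several assumptions matter in practice. As in [1], demand is fixed, group membership is known, and refunds may be negative. Tolls are settled from realized edge counts, although their schedules are announced in advance. The guarantee to an individual holds in expectation over her route lottery.

Computing an optimal plan is a convex problem when values of time are equal and travel times are known, but it is nonconvex in general. We make no running-time claim for the general case or for Algorithm 1. A suboptimal plan can still be used. If $C^*$ is replaced by $C(z)$ in (3) and in the target, secant tolls give (P1). Summing the guarantees then shows that every one-day equilibrium has expected cost at most $C(z)$.

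Finally, the necessity part of Theorem 2 uses correlated punishments that need not be subgame perfect. A narrower equilibrium concept might admit more toll schedules.

## 8 Conclusion

With fixed demand, known user groups and flow-responsive tolls, the efficient and equitable outcome of congestion pricing can be made the only equilibrium outcome under every ownership structure. The continuous tolls that allow this are those whose revenue covers an optimal plan, apart from the trivial case in which all flows are optimal. With known free-flow times and slope bounds, exact observations and a common discount factor, learning the travel-time functions costs only a bounded total amount.

Three questions remain open. The first is whether Theorem 3 extends to noisy observations and to fleets with different discount factors. The second is which tolls suffice when only subgame-perfect equilibria are considered. The third is how much of the guarantee survives when demand is elastic or when fleets can misreport their members' values of time.

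## Appendix A: Proofs

### A.1 Proof of Proposition 1

For affine travel times, the tolls (1) are constant, so the first claim follows from Theorem 1.

For the second claim, let $v$ be the common value of time. Set $\tau_e=v\,z_et_e'(z_e)$ and

$$r_g(f)=\bar p_g(z)-\kappa_g+\frac{v}{d_g}\sum_e z_e^g\,t_e'(z_e)(x_e-z_e).$$

These refunds total $\Pi(z)+\sum_e\tau_e(x_e-z_e)=\Pi(f)$. At $f=z$, a follower pays $\kappa_g$.

Let a coalition have edge flows $y_e\ge0$ under the plan, and let its deviation change them by $\Delta_e$. Its refund changes by $v\sum_e y_et_e'(z_e)\Delta_e$. Its net cost therefore changes by

$$v\sum_e y_e\big[t_e(z_e+\Delta_e)-t_e(z_e)-t_e'(z_e)\Delta_e\big]+v\sum_e\Delta_e\big[t_e(z_e+\Delta_e)-t_e(z_e)\big]+\sum_e\Delta_e\big[v\,t_e(z_e)+\tau_e\big].$$

The first sum is nonnegative by convexity, and the second by monotonicity. The third is the derivative of $C$ at the optimum $z$ in a feasible direction, so it is nonnegative too. The same first-order condition gives (E2). ∎

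### A.2 Proof of Proposition 2

**First claim.** Take two parallel edges with $t_1(x)=t_2(x)=x^2$, and one group with $v=1$ and $d=2$. The unique optimum is $z=(1,1)$, with $C^*=2$. For constant tolls and $f=(1+s,1-s)$,

$$\Phi(z,f)=2+2s^2-s(\tau_1-\tau_2).$$

This exceeds $2$ for at least one of $s=1$ and $s=-1$. Only an optimal plan can be covered, so the tolls cover no plan. The claim follows from Theorem 2.

**Instance for the second claim.** Group $H$ has $v_H=4$ and $d_H=2$. Group $L$ has $v_L=1$ and $d_L=5$. They have separate origins and a common destination, and each has two paths:

- The *shared* path takes an edge of zero travel time to a common node, followed by a common edge with $t(x)=x$.
- The *direct* path is a single edge. Its travel time is $13/4$ for group $H$, and $4+x^2/16$ for group $L$.

One fleet owns one sixth of each group, and all other users are independent.

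**The optimum.** Let $H$ and $L$ send $1+a$ and $1+b$ on their shared paths, so that $\Omega$ is the box $[-1,1]\times[-1,4]$. Then

$$C(a,b)=(5+4a+b)(2+a+b)+13(1-a)+4(4-b)+\frac{(4-b)^3}{16}.$$

Expanding gives

$$C(a,b)-C(0,0)=\Big(2a+\frac{5b}{4}\Big)^2+\frac{b^2(3-b)}{16}.\tag{12}$$

For $b<3$, this is positive unless $a=b=0$. For $3\le b\le4$, the first term is at least $49/16$ and the second is at least $-1$. Hence $(0,0)$ is the unique optimum.

**The tolls are forced.** Suppose that some equilibrium has total flow $(0,0)$ almost surely. Each of the four paths then carries at least one unit, while the fleet owns less than one unit of either group. Independent users therefore use all four paths. By (E2), the two paths of each group have equal prices at $(0,0)$.

Because tolls are constant, the price of the shared path minus that of the direct path at $(a,b)$ must then be

$$\Delta_H=4(a+b),\qquad \Delta_L=a+\frac{3b}{2}-\frac{b^2}{16}.$$

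**A profitable deviation.** Write the fleet's realized flow as $u/6$, where $u=(a_0,b_0)\in\Omega$. If the fleet replaces $u$ by $u+6(a,b)$, the total flow becomes $(a,b)$. As in (9), its cost $J$ does not depend on the refund rule, and

$$6J=C(a,b)+(a_0+5a)\Delta_H+(b_0+5b)\Delta_L.\tag{13}$$

The gradient of (13) at $(a,b)=(0,0)$ is $(4a_0+b_0,\ 4a_0+\tfrac32b_0)$. The fleet can move either $a_0$ or $b_0$ toward zero. If neither move lowers its cost, then

$$a_0(4a_0+b_0)\le0,\qquad b_0\big(4a_0+\tfrac32b_0\big)\le0.$$

Adding four times the first inequality to the second gives $(4a_0+b_0)^2+b_0^2/2\le0$. Thus $u=(0,0)$.

In that case, take $(a,b)=(-5s,8s)$, which is feasible for $0<s\le1/30$. By (12) and (13),

$$6J-C^*=(12s^2-32s^3)+5(-4s^2-32s^3)=-8s^2-192s^3<0,$$

whereas $6J=C^*$ without the deviation. Every realization of $u$ therefore admits a strict improvement, which contradicts (E1). ∎

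### A.3 Proof of Lemma 3

For $f\in\Omega$ and $\sigma\in\prod_e[0,L_e]$, define

$$B(f,\sigma)=\sum_e\Big[\big(w_e(f)-w_e(z)\big)\ell_e(z_e)+w_e(z)\,\sigma_e\big(x_e(f)-z_e\big)\Big].$$

Let $f_s=z+s(f-z)$ for $s\in(0,1]$. Since $\ell_e$ is nondecreasing and $L_e$-Lipschitz,

$$\ell_e(x_e(f_s))-\ell_e(z_e)\le sL_e\big(x_e(f)-z_e\big)^+.$$

The objective at $f_s$ is at least its value at $z$. Dividing the difference by $s$ and using this bound gives

$$0\le\sum_e\Big[\big(w_e(f)-w_e(z)\big)\ell_e(x_e(f_s))+w_e(z)L_e\big(x_e(f)-z_e\big)^+\Big].$$

As $s\downarrow0$, the right side tends to $\max_\sigma B(f,\sigma)$. Thus $\min_f\max_\sigma B(f,\sigma)\ge0$.

The function $B$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, there is a $\sigma$ with $B(f,\sigma)\ge0$ for all $f\in\Omega$. This says that $z$ minimizes total price over $\Omega$ at the edge prices $v_g\ell_e(z_e)+w_e(z)\sigma_e$. Hence $z$ uses only cheapest paths. ∎
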